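\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{How Many Atlases? Patch-Based Segmentation of a Deformed White Gaussian Texture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Patch-based segmentation avoids nonrigid registration of whole images. We ask what this costs in training data. In our model, the training images and the test image are noisy copies of one unknown white Gaussian texture. Each has its own unknown deformation, with small strain (Lipschitz constant) $\eta$ and a small fixed fraction of unmatched pixels. Consider large images in dimension $D\ge3$ with noise variance $\sigma^2$, and structures of width $r$ above a constant. Let $V=(\eta/\sqrt{\log r})^D$. We prove that segmentation takes $\Theta(1+(1+\sigma^2)^2V)$ training images if $(1+\sigma^2)V$ is below a constant, and that no number suffices if it is above a larger constant. For $D=2$ the bounds match up to a factor of $\log\log r$. The upper bound is attained by a computationally expensive nearest-neighbor rule on warped, blurred and averaged patches. The lower bound holds for every method, even one given exactly registered training images. In particular, a single training image suffices at every noise level for sufficiently wide structures, and the required width is exponential in a power of the noise level.
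\end{abstract}

\section{Introduction}

Two families of methods transfer labels from annotated medical images, or atlases, to a new scan. Multi-atlas label fusion registers each atlas to the scan nonrigidly and then votes \cite{survey}. Patch-based methods compare small windows of the scan with windows of the atlases and copy labels from those that look alike \cite{coupe,rousseau}. The second approach is attractive when anatomy varies so much that registration is unreliable.

Chen, Shah and Golland \cite{csg} gave the first guarantee for patch-based nearest-neighbor and weighted voting rules; see also \cite{monograph}. They model each patch by a mixture. Their bound is small once the two labels are well separated and every mixture component has been seen in the training data. They also suggest that registration may be an unnecessary step when only the segmentation is wanted. Their model cannot decide this, because it has no explicit deformations. Each local deformation of the anatomy counts as another component that the training set must contain, and there is no lower bound to compare with.

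Other theory leaves the question open as well. Awate and Whitaker \cite{awate} relate the error of multi-atlas segmentation to the number of atlases through nonparametric regression. Limits on aligning noisy images, including images of a random scene, are known for shifts and rigid motions \cite{aguerrebere,raman,romanov}. Mathematically, the closest work concerns detecting a path of raised mean in Gaussian noise \cite{trail,cz}. There, an arbitrarily weak signal becomes detectable at an exponentially large scale, and the upper and lower bounds of those papers involve different powers of the logarithm of that scale.

In this paper we determine how many atlases are needed when all images are deformed copies of one white Gaussian texture, with small strain and a small fraction of unmatched pixels. Section~\ref{sec:upper} gives the model, a patch-based algorithm and its guarantee. The guarantee covers noise so strong that no atlas is of use by itself. Section~\ref{sec:lower} gives a lower bound for all methods. For large images in three or more dimensions, the two results fix the number of atlases up to a constant factor, apart from a constant-factor window in which the task becomes impossible. In this sense, methods that register whole images have no advantage over patches in our model. In two dimensions a doubly logarithmic gap remains.

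\section{Multipoint Segmentation and a Theoretical Guarantee}\label{sec:upper}

Pixels lie in the periodic lattice $\I=(\Z/N\Z)^D$, where $D\ge2$ and $N\ge2$ is a power of two. Distances are Euclidean, and $\lfloor\cdot\rfloor$ acts on each coordinate.

\textbf{Model.}
The latent anatomy consists of a label template $\Lambda:\I\to\{+1,-1\}$, which is fixed and arbitrary, and an intensity template $T$ with i.i.d.\ $\mathcal N(0,1)$ pixels. Neither is known. White texture describes an image in which correspondence has to be found from fine detail, with no additional contrast at coarse scales.

An \emph{$(\eta,\varepsilon)$-deformation} consists of a map
\[
\varphi(x)=x+\lfloor v(x)\rfloor \bmod N,
\]
where $v:\R^D\to\R^D$ is $N$-periodic and $\eta$-Lipschitz, together with a set $G\subseteq\I$ of at least $(1-\varepsilon)|\I|$ \emph{matched} pixels on which $\varphi$ is injective. We call $\eta$ the strain. The size of the displacement $v$ is not otherwise restricted. Unmatched pixels account for local changes of volume and for tissue with no counterpart in the template.

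Images $u=0,1,\dots,n$ have $(\eta,\varepsilon)$-deformations $(\varphi_u,G_u)$, and
\[
L_u(x)=\Lambda(\varphi_u(x)),\qquad Y_u(x)=T(\varphi_u(x))+\sigma W_u(x).
\]
The $W_u(x)$ are i.i.d.\ $\mathcal N(0,1)$ and independent of $T$. For $x\notin G_u$, the term $T(\varphi_u(x))$ is replaced by a fresh independent $\mathcal N(0,1)$ variable. The deformations are unknown and arbitrary, except that they do not depend on any of these Gaussian variables. If they are drawn i.i.d.\ and all pixels are matched, then given $T$ every patch follows a Gaussian mixture model as in \cite{csg}.

We observe the training pairs $(Y_u,L_u)$, $u=1,\dots,n$, with $n\ge1$, and the test image $Y_0$. An estimate $\widehat L$ has error rate
\[
\err=\frac1{|\I|}\sum_{x\in\I}\PP\big(\widehat L(x)\ne L_0(x)\big).
\]

\textbf{Inference.}
Let $\kappa=1/(1+\sigma^2)$ and $Z_u=\sqrt\kappa\,Y_u$, and fix a tolerance $\gamma$. We cut the test image into cubic patches of side $m$ and label each patch $P$ separately.

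For a \emph{blur} $b$, divide $P$ into $M=(m/b)^D$ cubic cells $Q$ of side $b$. A \emph{warp} $g$ assigns a translation $g(Q)$ to each cell. It defines a blurred training patch $z_u^g\in\R^M$ by
\[
z_u^g(Q)=b^{-D/2}\sum_{x\in Q}Z_u(x+g(Q)).
\]
The blurred test patch $z_0$ is defined in the same way with $u=0$ and $g=0$. We use several dyadic blurs, each with a finite set $\mathcal W_b$ of warps specified in the supplementary material. A \emph{stack} $\omega=(g_1,\dots,g_n)\in\mathcal W_b^n$ takes one patch $z_u=z_u^{g_u}$ from every training image. Define
\begin{gather*}
\mathrm{coh}(\omega)=\frac{\sum_{1\le u\ne u'\le n}\langle z_u,z_{u'}\rangle}{\kappa n(n-1)M},
\qquad
\mathrm{score}(\omega)=\frac{\sum_{u=1}^n\langle z_u,z_0\rangle}{\kappa nM},\\
\mathbf d(\omega,\omega')=1-\frac1{nm^D}\sum_{u=1}^n\sum_Q\big|(Q+g_u(Q))\cap(Q+g'_u(Q))\big|.
\end{gather*}
A stack is \emph{coherent} if $\mathrm{coh}(\omega)\ge1-3\gamma$. When $n=1$, every stack is coherent. The algorithm has three steps.
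\begin{enumerate}
\item For each blur, go through the stacks in a fixed order and build a maximal set of coherent stacks at pairwise distance $\mathbf d>16\gamma$. These sets form the \emph{dictionary}, which depends only on the training images.
\item Find the stack $\widehat\omega=(\widehat g_1,\dots,\widehat g_n)$ with the highest score in the dictionary.
\item Label each pixel $x\in Q$ by a majority vote of $L_u(x+\widehat g_u(Q))$, $u=1,\dots,n$.
\end{enumerate}
Ties, and the case of an empty dictionary, are resolved arbitrarily. This is a multipoint nearest-neighbor rule with correlation as its measure of similarity. It searches over local warps but imposes no consistency between patches. Blurring to tolerate deformation \cite{berg} and aligning many images jointly \cite{congealing} are established ideas. The thinning in step~1 keeps the dictionary too small to overfit the noise in the test patch.

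\textbf{Theoretical guarantee.}
Our bounds depend on an effective correlation $\rho$ and a \emph{distortion index} $H$, defined by
\[
\rho^{-2}=\max\Big\{1+\sigma^2,\ \frac{(1+\sigma^2)^2}{n}\Big\},
\qquad H=\eta^2\rho^{-4/D}.
\]
Up to a constant factor, $\rho$ is the correlation between a test pixel and the average of $n$ perfectly registered training images. A patch needs side about $\rho^{-2/D}$ to carry usable signal, and $\sqrt H$ is the distortion in pixels across such a patch. Let $B_\Lambda(r)$ be the fraction of template pixels that lie within distance $r$ of a pixel with the opposite label. The proofs of both theorems are in the supplementary material.

\begin{theorem}\label{thm:upper}
For $D\ge2$ and $\gamma\in(0,1/100]$ there is a constant $C=C(D,\gamma)$ with the following property. Let $\eta\le\gamma/(72D^{3/2})$, and put
\[
r=Ce^{CH},\qquad m_{\max}=r\rho^{-2/D}(\log N)^{1/D}.
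\]
Suppose $N\ge4m_{\max}$. Then the algorithm, run on the first $\min\{n,\lceil1+\sigma^2\rceil\}$ training images with $m\le m_{\max}$ and parameters depending only on $D,\gamma,\eta,\sigma,n,N$, satisfies
\[
\err\le\min\Big\{B_\Lambda(r)+38\gamma,\ B_\Lambda\big(r(\log N)^{1/D}\big)\Big\}+\frac{9\varepsilon}{\gamma}+\frac1N
\]
for every $\Lambda$ and all $(\eta,\varepsilon)$-deformations.
\end{theorem}

Thus, apart from a small fraction of pixels, mistakes occur only within distance $r$ of a label boundary. This distance does not depend on the size of the image or of the displacements, and it is finite at every noise level.

The last point may be surprising. When $H\gg1$, every patch that is large enough to rise above the noise can be distorted by many pixels. Blurring does not obviously help, since white texture and Lipschitz maps both look the same at all scales. However, a single Lipschitz map cannot be rough at all scales at once. Among $J$ dyadic scales there is one at which its average departure from an affine map is only $O(\eta/\sqrt J)$ times the scale. This is the principle of quantitative differentiation \cite{dorronsoro}. At that scale, about $(\sqrt J/\eta)^D$ cells can be compared for each free parameter of the warp. This number reaches $\rho^{-2}$ when $J$ is of order $H$.

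\section{A Lower Bound and the Number of Training Images}\label{sec:lower}

\textbf{Theoretical limit.}
The exponential in Theorem~\ref{thm:upper} is unavoidable. Let $\Lambda_h(x)=(-1)^{\lfloor x_1/h\rfloor}$ be the template with stripes of width $h$.

\begin{theorem}\label{thm:lower}
For $D\ge2$ and $\delta,\varepsilon\in(0,1/2)$ there is a constant $C=C(D,\delta,\varepsilon)$ with the following property. Let $\eta\in(0,1]$, let $h\ge C$ be a power of two, and let $N\ge Ch/\eta$. Suppose that
\[
H\ge C\log h\quad\text{if }D\ge3,\qquad
H\ge C\log h\,\log\log h\quad\text{if }D=2.
\]
Then there is a distribution $\Pi$ on $(\eta,\varepsilon)$-deformations such that every estimator has $\err\ge\frac12-\delta$ when $\Lambda=\Lambda_h$ and the test deformation is drawn from $\Pi$, independently of the training deformations. This holds even if the estimator is told $\Lambda$, $\Pi$ and all the training deformations.
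\end{theorem}

In particular, the bound applies when all $n+1$ deformations are i.i.d.\ from $\Pi$. For $D\ge3$ and large $H$, under the hypotheses of both theorems, the finest width that can be segmented is therefore $e^{\Theta(H)}$. The index $H$ falls from $\eta^2(1+\sigma^2)^{4/D}$ for one training image to $\eta^2(1+\sigma^2)^{2/D}$ for $\lceil1+\sigma^2\rceil$ images, and then stops falling.

\textbf{Training set size.}
We say that $\Lambda$ has \emph{structures of width $r$} if $B_\Lambda(r)\le1/20$. Let $n^*(r)$ be the least $n$ for which some estimator has $\err\le1/10$ for all such templates and all $(\eta,\varepsilon)$-deformations.

\begin{corollary}\label{cor:n}
Fix $D\ge3$ and $\varepsilon\in(0,10^{-6}]$. There are constants $c,C>0$, depending only on $D$ and $\varepsilon$, such that the following holds for $0<\eta\le c$, $r\ge C$, $\sigma\ge0$ and all sufficiently large $N$. Put $V=(\eta/\sqrt{\log r})^D$.
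\begin{enumerate}
\item If $(1+\sigma^2)V\le c$, then
\[
n^*(r)=\Theta\Big(1+\frac{(1+\sigma^2)^2\,\eta^D}{(\log r)^{D/2}}\Big),
\]
and the patch-based algorithm attains this order.
\item If $(1+\sigma^2)V\ge C$, then $n^*(r)=\infty$.
\end{enumerate}
For $D=2$ the upper bound on $n^*(r)$ is unchanged, and both lower bounds hold with $V/\log\log r$ in place of $V$.
\end{corollary}

\begin{proof}
We have $H/\log r=(V\rho^{-2})^{2/D}$. If $V\rho^{-2}\le c$, Theorem~\ref{thm:upper} with $\gamma=1/2000$ gives $\err\le0.05+0.019+0.018+1/N\le1/10$. For the converse, let $h\in[40r,80r)$ be a power of two, so that $B_{\Lambda_h}(r)\le1/20$. Theorem~\ref{thm:lower} with $\delta=1/4$ gives $\err\ge1/4$ whenever $V\rho^{-2}\ge C$, or $V\rho^{-2}\ge C\log\log r$ if $D=2$. Substituting the definition of $\rho$ gives all the claims.\qed
\end{proof}

The lower bounds allow the training deformations to be known, and the upper bound does not use them. In the first regime, for $D\ge3$, exact registration of the training set therefore saves at most a constant factor in its size. This remains so when $n^*(r)$ is large, although Theorem~\ref{thm:lower} with $n=1$ shows that a single atlas then does little better than guessing in the worst case.

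\section{Conclusions}

For deformed white Gaussian texture with small strain, we have found how the required number of training images depends on noise, strain and the width of the structures. The answer is sharp up to constants in three or more dimensions, and a rule that labels each patch separately attains it. Noise alone never makes segmentation impossible, but it can raise the attainable width exponentially. Additional atlases reduce the exponent until their number reaches about $1+\sigma^2$.

Several questions remain. Our algorithm examines a very large number of stacks, and we do not know whether an efficient method can work with as few atlases. We make no optimality claim for the unwarped voting rules of \cite{csg}. The lower bound uses a positive, although arbitrarily small, fraction of unmatched pixels, and it leaves a factor of $\log\log r$ in two dimensions. Finally, real anatomy has contrast at coarse scales, and it would be useful to know how this changes the answer.

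\appendix
\section*{Supplementary Material}

From here on, $c$ and $C$ denote positive constants that depend only on $D$ and may change from line to line.

\section{Proof of Theorem~\ref{thm:upper}}

We treat the deformations as fixed. Discarding training images as in the statement does not change $\rho$, so we may assume
\begin{equation}\label{eq:n}
n\kappa\le2,\qquad n\kappa^2\ge\rho^2 .
\end{equation}
We regard $P$ as a cube in $\Z^D$ and write $\|f\|^2=m^{-D}\sum_{x\in P}|f(x)|^2$.

\subsection{The warps}

The first lemma is a form of quantitative differentiation. It gives nets that are much smaller than a net for the whole Lipschitz class, but that approximate each Lipschitz map at most scales.

\begin{lemma}\label{lem:net}
Let $m$ and $1/\beta$ be powers of two and let $\zeta>0$. For each power of two $b\le\beta m$ there is a set $\mathcal F_b$ of $3\eta$-Lipschitz maps $P\to\R^D$, with $\log|\mathcal F_b|\le C(\beta m/b)^D$, such that every $3\eta$-Lipschitz $f:P\to\R^D$ satisfies
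\[
\min_{a\in\R^D,\ \tilde f\in\mathcal F_b}\|f-a-\tilde f\|\le\zeta b
\]
for all but at most $144D\eta^2/(\zeta\beta)^2$ values of $b$.
\end{lemma}

\begin{proof}
The Laplacian of the grid graph on $P$ has the discrete cosine basis as eigenfunctions. The frequency $k\in\{0,\dots,m-1\}^D$ has eigenvalue $\sum_i4\sin^2(\pi k_i/2m)\ge4|k|^2/m^2$. For $j\ge0$, let $f_j$ be the part of $f$ with $2^j\le|k|_\infty<2^{j+1}$, and let $E_j=4^j\|f_j\|^2/m^2$. The sum of $|f(x)-f(y)|^2$ over grid edges is at most $9D\eta^2m^D$, so $\sum_jE_j\le3D\eta^2$.

Put $\bar E_l=\sum_j2^{-|j-l|}E_j$. Then $\sum_l\bar E_l\le9D\eta^2$. Hence $\bar E_l\le(\zeta\beta/4)^2$ for all but the stated number of $l$. Take such an $l$, and let $b=\beta m2^{-l}$ and $s=\zeta b/4$. Then
\[
\|f_j\|^2\le s^2\,4^{l-j}\,2^{|j-l|}\qquad\text{for all }j.
\]
In particular $\sum_{j>l}\|f_j\|^2\le s^2$.

For $j\le l$, the component $f_j$ lies in a ball of radius $s2^{3(l-j)/2}$ in a space of dimension at most $D2^{D(j+1)}$. Cover this ball by balls of radius $s2^{j-l}$. By the volume bound, the product of these covers has log-cardinality at most
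\[
\sum_{j\le l}D2^{D(j+1)}\log\big(3\cdot2^{5(l-j)/2}\big)\le C2^{Dl}.
\]
The product cover does not depend on $f$, and one of its centers is within $s\sqrt{1+4/3}<2s$ of $f$ minus its mean. Replace each center by a $3\eta$-Lipschitz map within $2s$ of it, and drop the center if there is none. The resulting error is at most $4s=\zeta b$.\qed
\end{proof}

\noindent\textbf{Parameters.}
Let $\theta=\gamma/(24D)$ and $\zeta=\theta^2/2$, so that $3\eta\sqrt D\le\theta$. Let $b_0$ be the least power of two with $b_0\ge3\sqrt D/\theta^2$. Let $1/\beta$ be the least power of two with
\[
\beta^D\le c_1\gamma^2\rho^2,
\]
where $c_1=c_1(D)\in(0,1)$ is chosen in Lemma~\ref{lem:conc}. Set
\[
J=1+\Big\lfloor\frac4\gamma\cdot\frac{144D\eta^2}{(\zeta\beta)^2}\Big\rfloor .
\]
The blurs are $b_0,2b_0,\dots,2^{J-1}b_0$. The patch side $m$ is the least power of two with $\beta m\ge2^Jb_0(J+\log N)^{1/D}$. Since $J-1$ is at most $H$ times a constant depending on $D$ and $\gamma$, we have $m\le m_{\max}$ when the constant in the theorem is large enough.

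Let $x_Q$ be a fixed corner of the cell $Q$. The set $\mathcal W_b$ consists of the warps
\[
g(Q)=a+\lfloor\tilde f(x_Q)\rfloor,\qquad a\in\I,\quad\tilde f\in\mathcal F_b.
\]
With $K=\beta m/b$, these choices and \eqref{eq:n} give
\begin{equation}\label{eq:K}
K^D\ge J+\log N,\qquad\log|\mathcal W_b|\le CK^D,\qquad\gamma^2n\kappa^2M\ge K^D/c_1 .
\end{equation}

Each pixel lies in at most $3^D$ of the cubes $Q+g(Q)$. Indeed, since $N\ge4m$, two of these cubes meet modulo $N$ only if they meet in $\Z^D$. In that case $|x_Q-x_{Q'}|_\infty\le b+\theta|x_Q-x_{Q'}|_\infty$, so $Q$ and $Q'$ are neighbors.

\subsection{A distance between patches}

Define the \emph{site} $\iota_u(x)$ of a pixel to be $\varphi_u(x)$ if $x\in G_u$, and the private symbol $(u,x)$ otherwise. Each $\iota_u$ is injective. Extending $T$ to the private sites, we have
\[
Z_u(x)=\sqrt\kappa\,T(\iota_u(x))+\sqrt{1-\kappa}\,W_u(x).
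\]
Fix a blur. A \emph{view} is a pair $\pi=(u,g)$, and the test view is $\pi_0=(0,0)$. Each set $S_\pi(Q)=\iota_u(Q+g(Q))$ has $b^D$ elements. Therefore
\[
\Delta(\pi,\pi')=1-\frac1{m^D}\sum_Q|S_\pi(Q)\cap S_{\pi'}(Q)|
=\frac1{2m^D}\sum_Q|S_\pi(Q)\,\triangle\,S_{\pi'}(Q)|
\]
is a pseudometric with values in $[0,1]$. For views of different images, the inner product of the blurred patches has mean $\kappa M(1-\Delta)$.

For a stack $\omega$, write $\pi_u=(u,g_u)$ and
\[
\Delta_{\rm test}(\omega)=\frac1n\sum_{u=1}^n\Delta(\pi_0,\pi_u),\qquad
\Delta_{\rm pair}(\omega)=\frac1{n(n-1)}\sum_{1\le u\ne u'\le n}\Delta(\pi_u,\pi_{u'}),
\]
with $\Delta_{\rm pair}=0$ if $n=1$. Injectivity of $\iota_u$ gives $\mathbf d(\omega,\omega')=\frac1n\sum_u\Delta(\pi_u,\pi'_u)$. By the triangle inequality,
\begin{equation}\label{eq:tri}
\Delta_{\rm pair}(\omega)\le2\Delta_{\rm test}(\omega),\qquad
|\Delta_{\rm test}(\omega)-\Delta_{\rm test}(\omega')|\le\mathbf d(\omega,\omega').
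\end{equation}

Let $\varepsilon_u(P)$ be the fraction of $x\in P$ for which $x\notin G_0$ or $\varphi_0(x)\notin\varphi_u(G_u)$. Its average over the patches is at most $2\varepsilon$. Call $P$ \emph{regular} if $\frac1n\sum_u\varepsilon_u(P)\le\gamma/4$. At most a fraction $8\varepsilon/\gamma$ of the patches are not regular.

\begin{lemma}\label{lem:true}
If $P$ is regular, then for one of the blurs there is a stack $\omega^*$ with $\Delta_{\rm test}(\omega^*)\le\gamma$.
\end{lemma}

\begin{proof}
The map $\Phi_u(x)=x+v_u(x)$ is a bijection of $\R^D$ with a $2$-Lipschitz inverse. Let $f_u(x)=\Phi_u^{-1}(\Phi_0(x))-x$. From $f_u(x)=v_0(x)-v_u(x+f_u(x))$, its Lipschitz constant is at most $2\eta/(1-\eta)\le3\eta$. If $\varphi_u(x')=\varphi_0(x)$, then a suitable representative of $x'$ modulo $N$ has $|\Phi_u(x')-\Phi_0(x)|\le\sqrt D$, and so
\begin{equation}\label{eq:corr}
|x'-x-f_u(x)|\le2\sqrt D .
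\end{equation}

By the choice of $J$, some blur $b$ is exceptional in Lemma~\ref{lem:net} for at most $\gamma n/4$ of the maps $f_1,\dots,f_n$. Choose $g_u$ arbitrarily for those $u$. For each other $u$, rounding $a$ gives $a\in\Z^D$ and $\tilde f\in\mathcal F_b$ with
\[
\|f_u-a-\tilde f\|\le\zeta b+\sqrt D\le\theta^2b .
\]
Let $g_u$ be the corresponding warp. Exclude three sets of pixels $x\in P$:
\begin{itemize}
\item those counted by $\varepsilon_u(P)$;
\item those with $|f_u(x)-a-\tilde f(x)|>\theta b$, a fraction at most $\theta^2\le\gamma/4$;
\item those within $3\theta b$ of a pixel outside their cell, a fraction at most $6D\theta=\gamma/4$.
\end{itemize}
Every remaining $x\in Q$ has the same site as some $x'\in G_u$. By \eqref{eq:corr},
\[
|x'-g_u(Q)-x|\le2\sqrt D+\theta b+3\eta\sqrt D\,b+\sqrt D\le3\theta b,
\]
so $x'\in Q+g_u(Q)$. Hence $\Delta(\pi_0,\pi_u)\le\varepsilon_u(P)+\gamma/2$. Averaging over $u$ proves the lemma.\qed
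\end{proof}

\subsection{Concentration}

The noise in the test patch cannot be controlled uniformly over all $|\mathcal W_b|^n$ stacks. We show that the dictionary keeps at most $2|\mathcal W_b|$ of them.

\begin{lemma}\label{lem:conc}
If $c_1$ is small enough, then for each patch $P$, with probability at least $1-1/N$, the following hold at every blur.
\begin{enumerate}
\item[(a)] If $n\ge2$, every stack satisfies $|\mathrm{coh}(\omega)-1+\Delta_{\rm pair}(\omega)|\le\gamma$.
\item[(b)] Every stack in the dictionary satisfies $|\mathrm{score}(\omega)-1+\Delta_{\rm test}(\omega)|\le\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z_0=\sqrt\kappa\,\mu+\sqrt{1-\kappa}\,\nu$, where $\mu$ and $\nu$ are the blurred patches of $T\circ\iota_0$ and $W_0$.

\emph{Bounds for all stacks.}
The pixels of $T\circ\iota_0,Z_1,\dots,Z_n$ split by site into independent groups. The covariance of a group is a rank-one matrix of norm at most $1+n\kappa\le3$ plus a diagonal matrix of norm at most $1$. The cubes of a warp have bounded overlap. So for a fixed stack, the vector $X=(\mu,z_1,\dots,z_n)$ is centered Gaussian with covariance at most $C$ times the identity. For such a vector and a symmetric matrix $A$, the Hanson--Wright inequality \cite{rv} states that
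\[
\PP\big(|X^{\top}AX-\E X^{\top}AX|>s\big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{\|A\|_F^2},\frac s{\|A\|_{\rm op}}\Big\}\Big).
\]
We apply it to three forms, omitting the first if $n=1$:
\[
\begin{array}{l|c|c|c}
\text{form}&\ \|A\|_F^2\text{ at most}\ &\ \|A\|_{\rm op}\text{ at most}\ &s\\\hline
\sum_{u\ne u'}\langle z_u,z_{u'}\rangle\ &n^2M&n&\ \gamma\kappa n(n-1)M\\
\sum_u\langle z_u,\mu\rangle&nM&\sqrt n&\gamma\sqrt\kappa\,nM/2\\
|\sum_uz_u|^2&n^2M&n&nM
\end{array}
\]
Since $n\kappa\le2$, each deviation has probability at most
\[
2\exp(-c\gamma^2n^2\kappa^2M)\le2\exp(-cnK^D/c_1).
\]
By \eqref{eq:K} there are at most $\exp(CnK^D)$ stacks. For small $c_1$, all three bounds therefore hold for all stacks at this blur, except with probability $6e^{-4K^D}$. Assume that they hold. The first gives (a). The third form has mean at most $nM+\kappa n^2M\le3nM$, so $|\sum_uz_u|^2\le4nM$.

\emph{Size of the dictionary.}
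A coherent stack has $\Delta_{\rm pair}\le4\gamma$. Call its view $\pi_k$, $1\le k\le n$, an \emph{anchor} if $\frac1n\sum_u\Delta(\pi_u,\pi_k)\le8\gamma$. By Markov's inequality, the stack has at least $n/2$ anchors. Two stacks with a common anchor are at distance $\mathbf d\le16\gamma$. So different stacks in the dictionary have disjoint sets of anchors. There are only $n|\mathcal W_b|$ training views, and hence at most $2|\mathcal W_b|$ stacks in the dictionary at this blur.

\emph{The test noise.}
The vector $\nu$ is standard Gaussian and independent of $T$ and the training images, which determine the dictionary and the events above. Conditionally, $\sum_u\langle z_u,\nu\rangle$ is centered Gaussian with variance at most $4nM$. It exceeds $\gamma\kappa nM/2$ in absolute value with probability at most $2\exp(-\gamma^2n\kappa^2M/32)$. By \eqref{eq:K}, for small $c_1$ this happens for some stack in the dictionary with probability at most $4e^{-4K^D}$. If it does not happen, then (b) follows from the second row of the table, because $\E\sum_u\langle z_u,\mu\rangle=\sqrt\kappa\,nM(1-\Delta_{\rm test})$.

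Summing over the $J$ blurs and using \eqref{eq:K}, the total failure probability is at most $10Je^{-4J}/N\le1/N$.\qed
\end{proof}

\subsection{From patches to labels}

Let $P$ be regular and assume the conclusions of Lemma~\ref{lem:conc}. By \eqref{eq:tri} and (a), the stack $\omega^*$ of Lemma~\ref{lem:true} is coherent. By maximality, the dictionary contains a stack within $16\gamma$ of it. That stack has $\Delta_{\rm test}\le17\gamma$, so (b) gives
\begin{equation}\label{eq:hat}
\Delta_{\rm test}(\widehat\omega)\le19\gamma .
\end{equation}
Let $b$ be the blur of $\widehat\omega$. Say that image $u$ \emph{hits} a cell $Q$ if $S_{\pi_0}(Q)$ meets $S_{(u,\widehat g_u)}(Q)$.

If $u$ hits $Q$, there are $y,y'\in Q$ with $\varphi_0(y)=\varphi_u(y'+\widehat g_u(Q))$. For every $x\in Q$, the template pixels $\varphi_0(x)$ and $\varphi_u(x+\widehat g_u(Q))$ are then within $6\sqrt D\,b\le r$ of each other, provided the constant in the theorem is large enough. By \eqref{eq:hat}, all but a fraction $38\gamma$ of the cells are hit by a strict majority of the images. In these cells the vote at $x$ is correct unless $\varphi_0(x)$ is within $r$ of the opposite label. Since $\varphi_0$ is injective on $G_0$, that happens for at most a fraction $B_\Lambda(r)+\varepsilon$ of all pixels. Adding the patches that are not regular and the failure probability gives
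\[
\err\le B_\Lambda(r)+\varepsilon+38\gamma+8\varepsilon/\gamma+1/N .
\]

For the other bound, \eqref{eq:hat} and $19\gamma<1/2$ show that a strict majority of the images hit at least one cell. If $u$ hits $Q_1$, then by \eqref{eq:corr}, $\widehat g_u(Q_1)$ is within $Cb$ of $f_u(y)$ modulo $N$ for some $y\in Q_1$. Both $\widehat g_u$ and $f_u$ vary by at most $C(1+\eta m)$ over $P$. So for \emph{every} cell $Q$ and every $x\in Q$, the pixel $\varphi_u(x+\widehat g_u(Q))$ is within $C(b+\eta m)$ of $\varphi_0(x)$. Now $\eta/\beta$ is at most $\sqrt H$ times a constant depending on $D$ and $\gamma$. Hence $C(b+\eta m)\le r(\log N)^{1/D}$ if the constant in the theorem is large enough. The same count as before, with no exceptional cells, completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}

We shift each block of the test image by either $0$ or $h$ at random, and hide the shift under a random deformation that is slightly rough at every scale. Combining the second moment method with an unpredictable multiscale prior follows \cite{trail,bpp}. Our prior is the gradient of a Gaussian field. The gradient structure controls the cycles that appear in the second moment. The randomness that the Hessian accumulates across scales gives the sharp exponent.

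\subsection{The prior}

Let $\alpha>0$ be small in terms of $D,\delta,\varepsilon$, and let $h$ be large in terms of $\alpha$ and $D$. Let $R$ be a power of two, and define $\ell$, $\beta$ and $s_j$, as follows:
\[
\frac{4\sqrt D\,h}{\alpha\eta}\le R<\frac{8\sqrt D\,h}{\alpha\eta},\qquad
\ell=\log_2h,\qquad\beta=\frac{\alpha^2\eta}{\sqrt\ell},\qquad s_j=\frac{2^j}\beta\quad(j\in\Z).
\]
Let $J$ be the least integer with $s_J\ge\sqrt D\,R$. Since $\beta R$ lies between $4\sqrt D\alpha h/\sqrt\ell$ and twice that number, we have $1\le J\le\ell$ and $s_J\le2\sqrt D\,R$. By hypothesis we may assume $N\ge2R$. Tile $\I$ by blocks of side $R$. We carry out the following construction independently in each block.

Let $\psi_0,\dots,\psi_J$ be independent centered stationary Gaussian fields on $\R^D$ with spectral density $(1+|k|^2)^{-(D+5)}$. By Sobolev embedding they are $C^3$, and the suprema of their first three derivatives on a unit cube have finite moments of all orders. Put
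\[
\psi(x)=\beta\sum_{j=0}^Js_j^2\,\psi_j(x/s_j),\qquad
v(x)=\xi h\,\mathbf e_1+U+\nabla\psi(x).
\]
Here $\mathbf e_1$ is the first coordinate vector, $\xi$ is uniform on $\{0,1\}$, $U$ is uniform on $[0,1)^D$, and all choices are independent. Call a pixel $x$ of the block \emph{good} if:
\begin{enumerate}
\item[(i)] it is farther than $\alpha R$ from every pixel outside the block;
\item[(ii)] $|\nabla\psi(x)|\le\alpha h$;
\item[(iii)] $|\nabla\psi(y)-\nabla\psi(x)|\le\alpha\eta|y-x|$ for all $y\in\R^D$;
\item[(iv)] each coordinate of $U+\nabla\psi(x)$ is farther than $2\alpha\sqrt D$ from $\Z$.
\end{enumerate}

\begin{lemma}\label{lem:good}
The expected fraction of pixels in a block that are not good is at most $C\alpha$.
\end{lemma}

\begin{proof}
Conditions (i) and (iv) each fail for an expected fraction at most $C\alpha$. Since $\E|\nabla\psi(x)|^2\le C\beta^2R^2\le C\alpha^2h^2/\ell$, condition (ii) fails with probability at most $C/\ell\le\alpha$.

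For (iii), fix $x$ and let
\[
M_j=\sup_{z\in\R^D}(1+|z|)^{-1/2}\big(|\nabla\psi_j|+|\nabla^3\psi_j|\big)(x/s_j+z).
\]
Summing $p$th moments over unit cubes, with $p>2D$, gives $\E M_j^2\le C$. Let $d=|y-x|$. By Taylor's theorem, a scale $s_j\ge d$ contributes
\[
\beta\,\nabla^2\psi_j(x/s_j)(y-x)+O(\beta M_jd^2/s_j)
\]
to $\nabla\psi(y)-\nabla\psi(x)$. A scale $s_j<d$ contributes $O(\beta M_j\sqrt{s_jd})$. Summing the two geometric series,
\[
\sup_{y\ne x}\frac{|\nabla\psi(y)-\nabla\psi(x)|}{|y-x|}
\le\beta\max_i\Big|\sum_{j\ge i}\nabla^2\psi_j(x/s_j)\Big|+C\beta\max_jM_j .
\]
By Doob's inequality and $\max_jM_j^2\le\sum_jM_j^2$, the right side has second moment at most $C\beta^2(J+1)\le C\alpha^4\eta^2$. So (iii) fails with probability at most $C\alpha^2$.\qed
\end{proof}

Let $\mathcal E$ be the event that at most a fraction $\sqrt\alpha$ of the block is not good. It does not involve $\xi$, and $\PP(\mathcal E)\ge1/2$ for small $\alpha$. We condition on $\mathcal E$ in every block and take $G$ to be the set of good pixels. We check that this defines an $(\eta,\varepsilon)$-deformation when $\sqrt\alpha\le\varepsilon$.

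On $G$ we have $|v|\le2h$ and $|\lfloor v\rfloor|\le3h<\alpha R$. So $\varphi(x)=x+\lfloor v(x)\rfloor$ keeps each good pixel in its own block. The restriction of $v$ to $G$ is $(\eta/\sqrt D)$-Lipschitz on the torus. This follows from (iii) within a block, and from (i) and $4h/(\alpha R)\le\eta/\sqrt D$ between blocks. Outside $G$ we redefine each coordinate by $v_i(y)=\min_{x\in G}\{v_i(x)+\eta\,\mathrm{dist}(x,y)/\sqrt D\}$, with distance taken on the torus. This makes $v$ periodic and $\eta$-Lipschitz.

If $x,y\in G$ and $\varphi(x)=\varphi(y)$, then $|x-y|\le\alpha|x-y|+\sqrt D$. So $|v(x)-v(y)|\le2\alpha\sqrt D$, and (iv) gives $\lfloor v(x)\rfloor=\lfloor v(y)\rfloor$. Hence $x=y$, and $\varphi$ is injective on $G$. We let $\Pi$ be the law of $(\varphi,G)$.

If $x$ is good and $x_1$ is farther than $\alpha h+1$ from $h\Z$, then by (ii)
\begin{equation}\label{eq:label}
L_0(x)=(-1)^{\xi}\Lambda_h(x),
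\end{equation}
where $\xi$ is the bit of the block containing $x$. This covers all but a fraction $\sqrt\alpha+3\alpha$ of the pixels. It remains to show that $\xi$ cannot be estimated.

\subsection{The second moment}

Give the estimator the training deformations and $n$ copies of the whole template $T$, each with independent $\mathcal N(0,\sigma^2)$ noise. It can simulate the training data from these. The average of the copies is sufficient; let $X$ be that average, scaled to unit variance. Given the test deformation, $X$ and $Z_0$ are white Gaussian images. They are independent except that each pair $(Z_0(x),X(\varphi(x)))$, $x\in G$, has correlation $\varrho$, where
\[
\varrho^2=\frac{\kappa n}{n+\sigma^2}\le\rho^2\le\frac12 .
\]
The last inequality holds because $H$ is large and $\eta\le1$.

The triples $(\xi,X,Z_0)$ of different blocks are independent, so we consider one block. Let $P_\xi$ be the law of its data given $\xi$. Let $P_*$ be the law under which all pixels of $X$ and $Z_0$ are independent. Let $\psi'$ be an independent copy of $\psi$, and put
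\[
w=\nabla\psi-\nabla\psi',\qquad
O=\big|\{x\text{ in the block}:|w(x)|\le8\sqrt D\}\big| .
\]

\begin{lemma}\label{lem:chi}
For $\xi\in\{0,1\}$,
\[
\chi^2(P_\xi,P_*)\le4\sum_{k\ge1}(2\rho^2)^k\,\E\binom Ok ,
\]
where the expectation is taken without conditioning on $\mathcal E$.
\end{lemma}

\begin{proof}
Given $(\varphi,G)$, the likelihood ratio with respect to $P_*$ is the product of $\mathcal M(Z_0(x),X(\varphi(x)))$ over the good pixels of the block. Here $\mathcal M$ is the Mehler kernel, a symmetric Markov kernel for the standard Gaussian measure with eigenvalues $1,\varrho,\varrho^2,\dots$. Take two independent deformations $(\varphi,G)$ and $(\varphi',G')$ with the same $\xi$. Then $1+\chi^2$ is the expected integral of the product of their likelihood ratios.

The two matchings between pixels of $Z_0$ and pixels of $X$ form disjoint paths and cycles, where a shared edge is a cycle of length two. As in the cycle calculation of \cite{wxy}, the integral factors over these components. A path contributes $1$, by integrating from one end. A cycle with $2k$ edges contributes the trace
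\[
\sum_{j\ge0}\varrho^{2kj}\le(1-\rho^2)^{-1}\le1+2\rho^2 .
\]

We claim that every cycle contains a pixel counted by $O$. This is an approximate form of the cyclical monotonicity of gradients of convex functions \cite{rockafellar}. Let the test pixels of the cycle be $y_1,\dots,y_k\in G\cap G'$, with $\varphi(y_i)=\varphi'(y_{i+1})$ and indices modulo $k$. Then
\[
d_i:=y_{i+1}-y_i=\nabla\psi(y_i)-\nabla\psi'(y_{i+1})+e_i,\qquad|e_i|\le2\sqrt D .
\]
By (iii), $\nabla\psi(y_i)\cdot d_i$ is within $\frac\alpha2|d_i|^2$ of $\psi(y_{i+1})-\psi(y_i)$. Likewise, $\nabla\psi'(y_{i+1})\cdot d_i$ is within $\frac\alpha2|d_i|^2$ of $\psi'(y_{i+1})-\psi'(y_i)$. These differences sum to zero around the cycle. Taking the inner product of the display with $d_i$ and summing gives
\[
(1-\alpha)\sum_i|d_i|^2\le2\sqrt D\sum_i|d_i| .
\]
So $|d_i|\le4\sqrt D$ for some $i$. For that $i$ we have $|w(y_i)|\le(1+\alpha)|d_i|+|e_i|\le8\sqrt D$, which proves the claim.

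Thus there are at most $O$ cycles, and $\chi^2\le\E[(1+2\rho^2)^O-1\mid\mathcal E\cap\mathcal E']$, where $\mathcal E'$ is the event $\mathcal E$ for the second copy. The integrand is nonnegative, so removing the conditioning costs at most a factor of $4$. The binomial theorem finishes the proof.\qed
\end{proof}

\subsection{Counting coincidences}

Let $\Gamma=1$ if $D\ge3$, and $\Gamma=\log(J+2)$ if $D=2$.

\begin{lemma}\label{lem:overlap}
For every $k\ge1$, we have $\E\binom Ok\le(C\Gamma\beta^{-D})^k$.
\end{lemma}

\begin{proof}
For a set $S$ of pixels in the block and a pixel $x\notin S$, let $p_S(x)$ be the essential supremum of the probability that $|w(x)|\le8\sqrt D$ given $w|_S$. We will show that
\begin{equation}\label{eq:sum}
\sum_{x\notin S}p_S(x)\le C\Gamma\beta^{-D}(|S|+1),
\end{equation}
where the sum is over the block. Summing over ordered $k$-tuples of distinct pixels, starting with the last pixel, then gives $k!\,\E\binom Ok\le k!\,(C\Gamma\beta^{-D})^k$.

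\emph{Step 1: a test-function bound.}
We bound conditional variances from below, in the spirit of local nondeterminism \cite{berman}. Let $g=\beta\sum_{j=0}^Js_j^2g_j(\cdot/s_j)$, where the $g_j$ are smooth and compactly supported. Let $\mathcal L$ be a finite linear combination of first derivatives at points. The Cauchy--Schwarz inequality in the Fourier domain gives
\[
(\mathcal Lg)^2\le C\,\mathrm{Var}(\mathcal L\psi)\sum_j\|g_j\|_*^2,
\]
where $\|\cdot\|_*$ is the $L^2$ Sobolev norm of order $D+5$. Gaussian conditional variance is the error of the best linear predictor, and $w$ has the law of $\sqrt2\,\nabla\psi$. So if $\nabla g$ vanishes on $S$, then for every unit vector $a$,
\begin{equation}\label{eq:var}
\mathrm{Var}\big(a\cdot w(x)\,\big|\,w|_S\big)\ge\frac{c\,(a\cdot\nabla g(x))^2}{\sum_j\|g_j\|_*^2}.
\end{equation}

Fix a smooth function $\phi$ that equals $1$ for $|y|\le1/2$ and $0$ for $|y|\ge1$. Suppose $0\le j\le J$ and $\mathrm{dist}(x,S)\ge s_j$. The choice
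\[
g(y)=\beta s_j\,\big(a\cdot(y-x)\big)\,\phi((y-x)/s_j)
\]
shows that the conditional variance is at least $c\beta^2s_j^2$. If $S$ is empty, take $j=J$. Then $p_S(x)\le C(\beta R)^{-D}$, and \eqref{eq:sum} follows.

From now on $S$ is not empty. At most $C|S|\beta^{-D}$ pixels are within $s_0$ of $S$, and for these we use $p_S\le1$. Every other pixel $x$ has a \emph{level} $j=j(x)\in\{0,\dots,J-1\}$, defined by $s_j\le\mathrm{dist}(x,S)<s_{j+1}$.

\emph{Step 2: a gain from empty annuli.}
Let $p\in S$ be a point nearest to $x$. Let $\tau(x)$ be the largest integer $t\ge1$ such that
\begin{equation}\label{eq:depth}
t\le j\le J-t-1\quad\text{and no $q\in S$ has}\quad s_{j-t-1}\le|q-p|\le s_{j+t+1}.
\end{equation}
Put $\tau(x)=0$ if there is no such $t$. Suppose $t=\tau(x)\ge1$. With $e=(x-p)/|x-p|$, define
\[
F_i(y)=\big(a\cdot(y-p)\big)\big(e\cdot(y-p)\big)\,\phi\Big(\frac{y-p}{s_i}\Big),
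\qquad
g=\beta\sum_{i=j+2}^{j+t+1}F_i-\beta\sum_{i=j-t}^{j-1}F_i .
\]
Both sums have $t$ terms, so they cancel where $|y-p|<s_{j-t-1}$. Both vanish where $|y-p|>s_{j+t+1}$. Hence $\nabla g=0$ on $S$. Near $x$, the second sum vanishes and all cutoffs in the first equal $1$. Therefore
\[
a\cdot\nabla g(x)=\beta t\,|x-p|\,\big(1+(a\cdot e)^2\big)\ge\beta ts_j .
\]
Each $F_i$ has the form $s_i^2g_i(\cdot/s_i)$ with $\|g_i\|_*\le C$. So \eqref{eq:var} gives a conditional variance of at least $c\beta^2s_j^2t$ in every direction. Together with Step~1 for $\tau(x)=0$, this bounds the conditional density of $w(x)$ and gives
\begin{equation}\label{eq:p}
p_S(x)\le C\beta^{-D}s_{j(x)}^{-D}\,(1+\tau(x))^{-D/2}.
\end{equation}

\emph{Step 3: small values of $\tau$ are rare.}
We claim that for every integer $t\ge1$,
\begin{equation}\label{eq:pack}
\sum_{x:\ \tau(x)<t}s_{j(x)}^{-D}\le Ct|S| .
\end{equation}
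Level $j$ contains at most $C|S|s_j^D$ pixels. So the levels with $j<t$ or $j>J-t-1$ contribute at most $Ct|S|$. At any other level, $\tau(x)<t$ implies that some $q\in S$ lies in the annulus in \eqref{eq:depth}.

Choose nested sets $S_i$, $i\in\Z$, as follows. For all sufficiently negative $i$, let $S_i=S$. After that, let $S_i$ be a maximal subset of $S_{i-1}$ with pairwise distances at least $s_i$. Every point of $S$ is within $2s_i$ of $S_i$. Let $A_j$ be the set of points of $S_{j-t-4}$ that have a \emph{partner}, meaning another point of $S_{j-t-4}$ at distance less than $s_{j+t+2}$.

The points of $S_{j-t-4}$ nearest to $p$ and to $q$ are distinct, because $|p-q|\ge8s_{j-t-4}$, and they are partners. So $x$ is within $3s_j$ of $A_j$. It follows that level $j$ contributes at most $C|A_j|$ to \eqref{eq:pack}.

If a point of $A_j$ belongs to $S_{j+t+3}$, then its partners do not, and two such points cannot share a partner. Hence
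\[
|A_j|\le2\big(|S_{j-t-4}|-|S_{j+t+3}|\big).
\]
The sum over $j$ telescopes to at most $2(2t+7)|S|$. This proves \eqref{eq:pack}.

Finally, group the pixels by the dyadic size of $1+\tau(x)$. By \eqref{eq:p} and \eqref{eq:pack},
\[
\sum_{x\notin S}p_S(x)\le C\beta^{-D}|S|\sum_{\substack{t=1,2,4,\dots\\ t\le2J+2}}t^{1-D/2}\le C\Gamma\beta^{-D}|S| .
\]
This proves \eqref{eq:sum}.\qed
\end{proof}

\subsection{Completing the proof}

By the definitions of $\beta$ and $H$,
\[
\Gamma\rho^2\beta^{-D}=\Gamma\alpha^{-2D}(\ell/H)^{D/2}.
\]
Recall that $J\le\ell$. Under the hypothesis on $H$, the right side is as small as we wish once the constant in the theorem is large enough. Lemmas~\ref{lem:chi} and~\ref{lem:overlap} then give $\chi^2(P_\xi,P_*)\le\delta^2$ for both values of $\xi$. Each $P_\xi$ is therefore within $\delta/2$ of $P_*$ in total variation, and every estimate of $\xi$ is wrong with probability at least $(1-\delta)/2$.

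For each pixel $x$, apply this to $\widehat L(x)\Lambda_h(x)$ as an estimate of $(-1)^\xi$. By \eqref{eq:label},
\[
\err\ge\frac{1-\delta}2-\sqrt\alpha-3\alpha\ge\frac12-\delta
\]
for small enough $\alpha$.\qed

\end{document}
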